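\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{\bf An Elementary Proof of the Debiased Central Limit Theorem for High-Dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Babii, Ghysels, and Striaukas for the debiased sparse-group LASSO with heavy-tailed $\tau$-mixing data. One tail inequality, proved here from the definition of the mixing coefficient, controls the estimation errors and also yields Lyapunov's condition for the leading term. Normality then follows from a second-order expansion of the characteristic function. No coupling lemma, oracle inequality, or limit theorem for dependent variables is imported, and several of the original assumptions turn out to be unnecessary.
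\end{abstract}

\section{Introduction}\label{sec:intro}

A Granger causality test with many controls is a test about a few coefficients of a high-dimensional time series regression. Penalized estimators of these coefficients are biased, and the data are often serially dependent with few finite moments. \citet[Theorem 2.1]{bgs}, henceforth BGS, show that a bias-corrected sparse-group LASSO (sg-LASSO) is nevertheless asymptotically normal when the data are $\tau$-mixing with polynomial tails.\footnote{The correction is due to \cite{zhang} and \cite{geer}. For other notions of dependence, see \cite{chernozhukov} and \cite{adamek}; their assumptions do not cover those of BGS. \cite{panel} extend the theorem to panels.}

\smallskip

The proof in BGS, which is the only one we know of under their assumptions, has two separate branches. The leading term is treated with the central limit theorem for weakly dependent arrays of \cite{neumann}, whose conditions are checked with the quantile covariance inequality of \cite{dd}. The remainders are treated with the oracle inequality of \cite{nowcast} and with convergence rates for the estimated variances and precision matrix. These rest on a tail inequality, which in turn uses the coupling lemma of \cite{dp} and the inequality of \cite{fuk}.

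\smallskip

In this paper, we prove the theorem without quoting any of these results. The main observation is that the second branch makes the first one almost unnecessary. The mixing assumption says exactly that the exponent in the tail inequality exceeds two. Hence, the normalized partial sums of each coordinate of the score have a bounded moment of some order above two. Unlike $\tau$-mixing itself, a moment bound passes to linear combinations. We can therefore cut the sample into a fixed number of adjacent pieces, with no gaps between them, and repeat the textbook proof of Lyapunov's theorem.\footnote{Criteria for normality in terms of the conditional mean, the conditional variance, and the integrability of partial sums are classical; see \cite{serfling} and \cite{dm}. We prove the case that we need.}

\smallskip

The second branch also shortens, with the help of known devices. For the tail inequality, we keep the blocks of BGS but exchange them one at a time for independent copies, as in \cite{lindeberg}. The cost of each exchange is a $\tau$-coefficient by definition.\footnote{\cite{wintenberger} also removes one block at a time, for bounded variables and by means of a coupling.} For the sg-LASSO, we combine the basic inequality, see \cite{bickel}, with the idea of \cite{sun} of measuring the excess of the noise over a threshold in a Euclidean norm. Finally, the decomposition of \cite{zhang} requires no rate for the estimated variances.

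\smallskip

Section~\ref{sec:inference} states the theorem and compares its hypotheses with the original ones. Section~\ref{sec:fn} states the tail inequality, and Section~\ref{sec:conclusion} concludes. The appendix contains the entire proof. The supplementary material, on which the proof does not depend, has two examples concerning conventions that BGS leave implicit.

\paragraph{Notation:} We write $\|\cdot\|_q$ for the $L_q$ norm, $|\cdot|_q$ for the $\ell_q$ norm, and $[p]=\{1,\dots,p\}$. On $\R^T$, we use $\langle\bu,\bv\rangle_T=\bu^\top\bv/T$ and the associated norm $\|\cdot\|_T$. The symbols $\vee$ and $\wedge$ stand for the maximum and the minimum, and $x_+=x\vee0$. Constants, including those hidden in $\lesssim$, never depend on $T$.

\section{Inference for the sg-LASSO}\label{sec:inference}
We first define the estimator and then state the limit theorem.

\subsection{Nodewise LASSO and bias correction}
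The model is
\begin{equation*}
\mathbf{y}=\X\beta+\be+\bu,\qquad \E[u_tx_t]=0,
\end{equation*}
where $\X$ is the $T\times p$ matrix with rows $x_t^\top$ and $\be$ is an approximation error, written $\mathbf m-\X\beta$ in BGS. The dimension $p$ and the law of the data may change with $T$. The sg-LASSO estimator $\hat\beta$ minimizes
\begin{equation*}
\|\mathbf{y}-\X b\|_T^2+2\lambda\Omega(b),\qquad \Omega(b)=\alpha|b|_1+(1-\alpha)\sum_{H\in\mathcal G}|b_H|_2,
\end{equation*}
where $\alpha\in[0,1]$ and $\mathcal G$ partitions $[p]$ into groups of size at most a constant $g$. In particular, $|b|_1\le\sqrt g\,\Omega(b)$. If $S_0$ and $\mathcal G_0$ are the sets of non-zero coordinates and non-zero groups of $\beta$, put $\sqrt{s_\alpha}=\alpha\sqrt{|S_0|}+(1-\alpha)\sqrt{|\mathcal G_0|}$.

The coefficients of interest are indexed by a set $G\subset[p]$ of fixed size. Let $\Sigma=\E[x_tx_t^\top]$ and $\hat\Sigma=\X^\top\X/T$. Let $\Theta_j$ be the $j^{th}$ row of $\Theta=\Sigma^{-1}$, and let $\Theta_G$ collect the rows $j\in G$. Projecting the $j^{th}$ covariate on the others gives
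\begin{equation*}
x_{t,j}=x_{t,-j}^\top\gamma_j+v_{t,j},\qquad \E[v_{t,j}x_{t,-j}]=0,\qquad \sigma_j^2=\E[v_{t,j}^2],\qquad \Theta_jx_t=v_{t,j}/\sigma_j^2.
\end{equation*}
Let $\X_j$ be the $j^{th}$ column of $\X$ and let $\X_{-j}$ consist of the other columns. The nodewise LASSO $\hat\gamma_j$ of \cite{meinshausen} minimizes $\|\X_j-\X_{-j}\gamma\|_T^2+2\lambda_j|\gamma|_1$. With $\hat\bv_j=\X_j-\X_{-j}\hat\gamma_j$, the bias correction is
\begin{equation*}
B_j=\langle\hat\bv_j,\mathbf y-\X\hat\beta\rangle_T/\hat\sigma_j^2,\qquad \hat\sigma_j^2=\|\hat\bv_j\|_T^2+\lambda_j|\hat\gamma_j|_1 .
\end{equation*}
Lastly, $s\geq1$ is the maximum of $s_\alpha$ and the numbers of non-zero entries of $\Theta_j$, $j\in G$.

\subsection{Debiased central limit theorem}
For a real process $(\xi_t)_{t\in\Z}$ with past $\mathcal M_t=\sigma(\xi_i:i\le t)$, the $\tau$-mixing coefficients are
\begin{equation}\label{eq:tau}
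\tau_k=\sup_{m\ge1}\ \sup_{t+k\le t_1<\dots<t_m}\frac1m\Big\|\sup_f\big|\E[f(\xi_{t_1},\dots,\xi_{t_m})|\mathcal M_t]-\E f(\xi_{t_1},\dots,\xi_{t_m})\big|\Big\|_1.
\end{equation}
Here $f$ ranges over the functions that are $1$-Lipschitz for $|\cdot|_1$, and conditional expectations are computed from a regular conditional law. We say that the process is of \emph{class} $(q,a)$ if $\|\xi_t\|_q\le c$ and $\tau_k\le ck^{-a}$ for all $t$, all $k\ge1$, and a constant $c$. For $q>2$ and $a>0$, put
\begin{equation}\label{eq:kappa}
\kappa(q,a)=\frac{(a+1)q-1}{a+q-1},\qquad\text{so that}\qquad \kappa(q,a)>2\iff a>\frac{q-1}{q-2}.
\end{equation}

\begin{assumption}[Data]\label{as:data}
Both $(u_tx_t)_{t\in\Z}$ and $(x_tx_t^\top)_{t\in\Z}$ are stationary. (i) The processes $(u_tx_{t,l})_t$, $l\in[p]$, and $(v_{t,j}x_{t,l})_t$, $j\in G$, $l\ne j$, are of class $(\varsigma,a)$, where $\varsigma>2$ and $\kappa=\kappa(\varsigma,a)>2$. (ii) The processes $(x_{t,j}x_{t,l})_t$, $j,l\in[p]$, are of class $(r/2,b)$, where $r>4$ and $\mu=\kappa(r/2,b)>2$.
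\end{assumption}
\noindent By H\"older's inequality and (\ref{eq:kappa}), this follows from Assumption 2.1 of BGS, which they impose on the main and on the nodewise regressions. The exponents $\kappa$ and $\mu$ are theirs.\footnote{If the exponents in (i) differ across the regressions, take the smallest $\kappa$. The proof is unchanged.}

\begin{assumption}[Covariance]\label{as:cov}
All eigenvalues of $\Sigma$ are at least a constant $\phi>0$, and $\max_{j\in G}|\Theta_j|_1=O(1)$.
\end{assumption}
\noindent These are their Assumptions 2.2 and 2.5 (ii).

\begin{assumption}[Regularization]\label{as:tuning}
Let $\lambda_0=(pT^{1-\kappa})^{1/\kappa}\vee\sqrt{\log(2p)/T}$. Each of $\lambda$ and $\lambda_j$, $j\in G$, is $O(\lambda_0)$ and is at least $C_0\lambda_0$, for a sufficiently large constant $C_0$.
\end{assumption}
\noindent This is their Assumption 2.3. They display only the order of the penalty, which is meant to dominate the concentration bound in their equation (4). The proof below gives a value of $C_0$. Example S.1 shows that the theorem is false if the constant is allowed to be small.

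\begin{assumption}[Rates]\label{as:rates}
(i) $\|\be\|_T=o_P(T^{-1/2})$; (ii) $s^\mu p^2T^{1-\mu}\to0$; (iii) $s\sqrt T\lambda_0^2\to0$.
\end{assumption}
\noindent Part (i) is their Assumption 2.5 (v), and part (ii) is contained in their Assumption 2.4 (ii) for the main and the nodewise regressions. Part (iii) is weaker than their Assumption 2.5 (iv), which reads $p/\sqrt{T^{\kappa-2}\log^\kappa p}\to0$ and $s^2\log^2p/T\to0$. Indeed, the former gives $\lambda_0^2\lesssim\log p/T$, and the latter then gives (iii).

Write $\E_t$ for the expectation conditional on $(u_i\Theta_Gx_i)_{i\le t}$.
\begin{assumption}[Conditional moments]\label{as:clt}
There are a constant $c$ and a sequence $\check\tau_k\to0$, not depending on $T$, such that $\eta_t=u_tx_t$ satisfies
\begin{equation*}
\|\E_t\eta_{t+k,j}\|_1\le ck^{-a},\qquad \big\|\E_t[\eta_{t+k,j}\eta_{t+k+h,l}]-\E[\eta_{0,j}\eta_{h,l}]\big\|_1\le\check\tau_k
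\end{equation*}
for all $j,l\in[p]$, $t\in\Z$, $k\ge1$, and $h\ge0$.
\end{assumption}
\noindent These are the two bounds that BGS, in the proof of their Theorem 2.1, draw from their Assumptions 2.1 (ii) and 2.5 (vi) by taking $f(x)=x$ in (\ref{eq:tau}). That step reads the mixing conditions as relative to a past common to all coordinates, and we read them in the same way. Example S.2 shows that, for triangular arrays, mixing of each coordinate relative to its own past is not enough. BGS also require $\check\tau_k\lesssim k^{-d}$ with $d>1$, whereas we need no rate.

\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{as:data}--\ref{as:clt},
\begin{equation*}
\sqrt T(\hat\beta_G+B_G-\beta_G)\xrightarrow{d}N(0,\Xi_G),\qquad \Xi_G=\lim_{T\to\infty}\Var\left(\frac1{\sqrt T}\sum_{t=1}^Tu_t\Theta_Gx_t\right),
\end{equation*}
whenever the last limit exists. It does exist if $G$ and the processes $u_t$ and $x_{t,j}$, $j\ge1$, do not depend on $T$, and $p$ is fixed or tends to infinity.
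\end{theorem}
Theorem~\ref{thm:clt} thus contains Theorem 2.1 of BGS. Their Assumptions 2.4 (i), 2.5 (i), and 2.5 (iii) are not used, nor is 2.5 (vi) for the nodewise regressions.

\section{Fuk-Nagaev inequality}\label{sec:fn}
The tail inequality is Theorem 3.1 of BGS, which we prove again in the appendix. We state it for one coordinate, since the version for $p$ coordinates is a union bound. Stationarity is not required.

\begin{theorem}\label{thm:fn}
Let $(\xi_t)_{t\in\Z}$ be centered and of class $(q,a)$, where $q>2$ and $a>0$, and put $B_T^2=\sum_{t,k\in[T]}|\Cov(\xi_t,\xi_k)|$. There are $c_1,c_2>0$, depending only on $(q,a,c)$, such that
\begin{equation*}
\Pr\left(\Big|\sum_{t=1}^T\xi_t\Big|>u\right)\le c_1Tu^{-\kappa(q,a)}+4\exp(-c_2u^2/B_T^2),\qquad u>0.
\end{equation*}
\end{theorem}
If $\kappa(q,a)>2$, then H\"older's inequality gives $B_T^2\lesssim T$; see Lemma~\ref{lem:holder}. Hence, there is $c_3>0$, depending only on $(q,a,c)$, such that for every interval $I$ of $L$ integers and every $u>0$
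\begin{equation}\label{eq:tail}
\Pr\left(\Big|\sum_{t\in I}\xi_t\Big|>u\right)\le c_1Lu^{-\kappa(q,a)}+4\exp(-c_3u^2/L).
\end{equation}

\section{Conclusion}\label{sec:conclusion}
The debiased central limit theorem follows from three applications of inequality (\ref{eq:tail}): to the sample covariance matrix, to the scores, and to Lyapunov's condition. Together with any consistent estimator of a non-singular $\Xi_G$, it gives the $\chi^2$ limit of the Wald statistic for Granger non-causality. The convergence rate of the HAC estimator of $\Xi_G$ is a separate result of BGS, which we have not revisited.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}
\begin{center}{\LARGE\bf APPENDIX}\end{center}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{Step 1: concentration.} Let $D=\max_{j,l}|\hat\Sigma_{j,l}-\Sigma_{j,l}|$. Apply (\ref{eq:tail}) to the centered products $x_{t,j}x_{t,l}-\Sigma_{j,l}$, which are of class $(r/2,b)$. For some constant $c'>0$ and every $\epsilon>0$,
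\begin{equation}\label{eq:gram}
\Pr(sD>\epsilon)\lesssim \epsilon^{-\mu}s^\mu p^2T^{1-\mu}+p^2\exp(-c'\epsilon^2T/s^2)\to0
\end{equation}
by Assumption~\ref{as:rates} (ii) and (iii), since the latter implies $s\log(2p)=o(\sqrt T)$. In particular, $\max_{j,l}|\hat\Sigma_{j,l}|=O_P(1)$.

Next, let $Z=\X^\top\bu/T$, take $c_1,c_3$ from (\ref{eq:tail}) for the class $(\varsigma,a)$, and put $z_0=c_3^{-1/2}$. By the definition of $\lambda_0$, for $z\ge z_0$,
\begin{equation*}
\sum_{l=1}^p\Pr(|Z_l|>z\lambda_0)\le c_1z^{-\kappa}+4p(2p)^{-c_3z^2}\le c_1z^{-\kappa}+4\cdot2^{-c_3z^2}.
\end{equation*}
Define $R\geq 0$ by $R^2=\sum_l(|Z_l|-z_0\lambda_0)_+^2$. Integrating the last display against $2(z-z_0)\,\mathrm dz$ over $z\geq z_0$ gives $\E R^2\lesssim\lambda_0^2$, because $\kappa>2$. Therefore, by the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:score}
|Z^\top b|\le z_0\lambda_0|b|_1+R|b|_2\quad\text{for all }b\in\R^p,\qquad R=O_P(\lambda_0).
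\end{equation}

\emph{Step 2: estimation errors.} Take $C_0=2\sqrt g(z_0+1)$ and put $\Delta=\hat\beta-\beta$. We have $|\X^\top\be/T|_\infty\le\max_l\hat\Sigma_{l,l}^{1/2}\|\be\|_T=o_P(\lambda_0)$. Hence, by (\ref{eq:score}), with probability tending to one,
\begin{equation*}
2\langle\bu+\be,\X\Delta\rangle_T\le2(z_0+1)\lambda_0|\Delta|_1+2R|\Delta|_2\le\lambda\Omega(\Delta)+2R|\Delta|_2 .
\end{equation*}
The bound $|\beta|_1-|\hat\beta|_1\le2|\Delta_{S_0}|_1-|\Delta|_1\le 2\sqrt{|S_0|}\,|\Delta|_2-|\Delta|_1$ and its analogue for groups give $\Omega(\beta)-\Omega(\hat\beta)\le2\sqrt s|\Delta|_2-\Omega(\Delta)$. Comparing the objective function at $\hat\beta$ and at $\beta$, we obtain
\begin{equation*}
\|\X\Delta\|_T^2\le2\langle\bu+\be,\X\Delta\rangle_T+2\lambda\big(\Omega(\beta)-\Omega(\hat\beta)\big)\le\lambda K|\Delta|_2-\lambda\Omega(\Delta),
\end{equation*}
where $K=4\sqrt s+2R/\lambda=O_P(\sqrt s)$. It follows that $|\Delta|_1\le\sqrt g\,\Omega(\Delta)\le\sqrt gK|\Delta|_2$, and so
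\begin{equation*}
\phi|\Delta|_2^2\le\Delta^\top\Sigma\Delta\le\|\X\Delta\|_T^2+D|\Delta|_1^2\le\lambda K|\Delta|_2+gK^2D|\Delta|_2^2 .
\end{equation*}
Since $K^2D=o_P(1)$ by (\ref{eq:gram}), we have $|\Delta|_2\le2\lambda K/\phi$ with probability tending to one. This proves the first of the two bounds
\begin{equation}\label{eq:rates}
|\Delta|_1=O_P(s\lambda_0),\qquad|\hat\gamma_j-\gamma_j|_1=O_P(s\lambda_0),\quad j\in G.
\end{equation}
The second is the same statement for the regression of $\X_j$ on $\X_{-j}$, where $\alpha=1$, $\be=0$, and the errors are $v_{t,j}$.

\emph{Step 3: linearization.} Fix $j\in G$. The first-order conditions for $\hat\gamma_j$ are
\begin{equation*}
|\X_{-j}^\top\hat\bv_j/T|_\infty\le\lambda_j,\qquad \langle\hat\bv_j,\X_{-j}\hat\gamma_j\rangle_T=\lambda_j|\hat\gamma_j|_1.
\end{equation*}
The second one gives $\hat\sigma_j^2=\langle\hat\bv_j,\X_j\rangle_T=\hat\Sigma_{j,j}-\hat\Sigma_{j,-j}\hat\gamma_j$, while $\sigma_j^2=\Sigma_{j,j}-\Sigma_{j,-j}\gamma_j$. Note that $\phi\le\sigma_j^2\le\Sigma_{j,j}$, that $1+|\gamma_j|_1=\sigma_j^2|\Theta_j|_1=O(1)$, and that $s\lambda_0\lesssim s\sqrt T\lambda_0^2\to0$. Thus
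\begin{equation*}
|\hat\sigma_j^2-\sigma_j^2|\le D(1+|\gamma_j|_1)+\max_l|\hat\Sigma_{j,l}|\,|\hat\gamma_j-\gamma_j|_1=o_P(1).
\end{equation*}
Substitute $\mathbf y-\X\hat\beta=\bu+\be-\X\Delta$ in the definition of $B_j$ and use $\hat\sigma_j^2=\langle\hat\bv_j,\X_j\rangle_T$ again:
\begin{equation*}
\hat\sigma_j^2(\Delta_j+B_j)=\langle\bv_j,\bu\rangle_T-Z_{-j}^\top(\hat\gamma_j-\gamma_j)-\langle\hat\bv_j,\X_{-j}\Delta_{-j}\rangle_T+\langle\hat\bv_j,\be\rangle_T,
\end{equation*}
where $\bv_j=(v_{t,j})_{t\in[T]}$. The last three terms are bounded in absolute value by $(z_0\lambda_0+R)|\hat\gamma_j-\gamma_j|_1$, $\lambda_j|\Delta|_1$, and $\hat\sigma_j\|\be\|_T$. Each of these is $o_P(T^{-1/2})$ by (\ref{eq:rates}) and Assumption~\ref{as:rates}. Therefore,
\begin{equation}\label{eq:linear}
\sqrt T(\hat\beta_j+B_j-\beta_j)=\frac{1+o_P(1)}{\sqrt T}\sum_{t=1}^Tu_t\Theta_jx_t+o_P(1).
\end{equation}

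\emph{Step 4: normality.} Fix $w\in\R^{|G|}$ and $\nu\in(2,\kappa\wedge3)$. The stationary process $\zeta_t=u_tw^\top\Theta_Gx_t$ is a linear combination of the processes $u_tx_{t,l}$ with coefficients bounded in $\ell_1$. By the triangle inequality, it inherits the $L_\varsigma$ bound and both bounds of Assumption~\ref{as:clt}, up to a constant. Lemma~\ref{lem:holder} then gives $\|\zeta_t\E_t\zeta_{t+h}\|_1\le\rho_h$ for a summable sequence $(\rho_h)_{h\geq 0}$ that does not depend on $T$. Put $\Gamma_h=\E[\zeta_0\zeta_h]$ and $\omega_T^2=\Gamma_0+2\sum_{h\ge1}\Gamma_h$. We claim that $S=\zeta_{t+1}+\dots+\zeta_{t+L}$ satisfies, uniformly in $t$ and $T$,
\begin{equation}\label{eq:three}
\|S\|_\nu\lesssim\sqrt L,\qquad\|\E_tS\|_1\lesssim1,\qquad\|\E_tS^2-L\omega_T^2\|_1=o(L)\quad\text{as }L\to\infty.
\end{equation}
For the first bound, (\ref{eq:tail}) and $\kappa>2$ give $\Pr(|\sum_{k=1}^Lu_{t+k}x_{t+k,l}|>z\sqrt L)\lesssim z^{-\kappa}$ for all $z>0$ and $l\in[p]$. So each coordinate sum has $L_\nu$ norm $O(\sqrt L)$, and Minkowski's inequality applies. The second bound holds because $\sum_kk^{-a}<\infty$. For the third, $|\Gamma_h|\le\rho_h$ and, by conditioning first at time $t+k$, also $\|\E_t[\zeta_{t+k}\zeta_{t+k+h}]\|_1\le\rho_h$. Hence $\|\E_t[\zeta_{t+k}\zeta_{t+k+h}]-\Gamma_h\|_1\lesssim\check\tau_k\wedge\rho_h$, and expanding the square yields
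\begin{equation*}
\|\E_tS^2-L\omega_T^2\|_1\lesssim\sum_{k=1}^L\Big(\sum_{h\ge0}(\check\tau_k\wedge\rho_h)+\sum_{h\ge k}\rho_h\Big).
\end{equation*}
The $k^{th}$ summand tends to zero as $k\to\infty$ by dominated convergence, which proves (\ref{eq:three}). The case $L=T$ shows that $\Var(T^{-1/2}\sum_{t=1}^T\zeta_t)-\omega_T^2\to0$. So if $\Xi_G$ exists, then $\omega_T^2\to\omega^2=w^\top\Xi_Gw$.

Now fix an integer $n>\omega^2$ and put
\begin{equation*}
t_k=\lfloor kT/n\rfloor,\qquad Y_k=\frac1{\sqrt T}\sum_{t_{k-1}<t\le t_k}\zeta_t,\qquad\varphi_k=\E e^{\ii(Y_1+\dots+Y_k)},\qquad\psi=1-\frac{\omega^2}{2n}.
\end{equation*}
Since $|e^{\ii y}-1-\ii y+y^2/2|\le|y|^\nu$, the bounds (\ref{eq:three}) give, as $T\to\infty$,
\begin{equation*}
|\varphi_k-\psi\varphi_{k-1}|\le\|\E_{t_{k-1}}e^{\ii Y_k}-\psi\|_1\le Cn^{-\nu/2}+o(1),\qquad k\in[n],
\end{equation*}
where $C$ does not depend on $n$. As $\varphi_0=1$ and $0\le\psi\le1$, iterating gives
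\begin{equation*}
\limsup_{T\to\infty}\left|\E\exp\Big(\frac{\ii}{\sqrt T}\sum_{t=1}^T\zeta_t\Big)-\Big(1-\frac{\omega^2}{2n}\Big)^n\right|\le Cn^{1-\nu/2}.
\end{equation*}
Letting $n\to\infty$, we see that the characteristic function of $T^{-1/2}\sum_tu_t\Theta_Gx_t$ at $w$ converges to $\exp(-w^\top\Xi_Gw/2)$. Together with (\ref{eq:linear}), this proves the first assertion.

For the second assertion, $v_{t,j}$ is the residual from projecting $x_{t,j}$ on subspaces that increase with $p$, so it converges in $L_2$, and $\sigma_j^2\geq\phi$ converges too. Thus $\zeta_t=u_t\sum_{j\in G}w_jv_{t,j}/\sigma_j^2$ converges in probability. Being bounded in $L_\varsigma$, it converges in $L_2$. Then every $\Gamma_h$ converges, and so does $\omega_T^2$ because $|\Gamma_h|\le\rho_h$. Since $w$ is arbitrary, $\Xi_G$ exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fn}]
Write $\kappa=\kappa(q,a)$, $x=u/6$, and $A=(1+2c)^qTx^{-\kappa}$. We may assume that $B_T>0$ and $A<1$, so that $x>1$. Cut $[T]$ into consecutive blocks of length $J=\lceil x^{(q-1)/(a+q-1)}\rceil$, the last possibly shorter. Keep either the odd or the even blocks, and let $V_1,\dots,V_n$ be the sums of $\xi_t$ over these blocks, multiplied by a common sign. If $|\sum_t\xi_t|>u$, then $\sum_kV_k>3x$ for one of these four choices. By Minkowski's inequality and the choice of $J$,
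\begin{equation}\label{eq:blocks}
\sum_k\E|V_k/x|^q\le c^qTJ^{q-1}x^{-q}\le A,\qquad T\tau_{J+1}/x\le A,\qquad\sum_k\E V_k^2\le B_T^2.
\end{equation}

Let $V_1^*,\dots,V_n^*$ be independent of each other and of $(\xi_t)$, with $V_k^*$ distributed as $V_k$. The function $f(y)=1\wedge(y/x-2)_+$ is $(1/x)$-Lipschitz, and hence so is $f_k(y)=\E f(y+V_{k+1}^*+\dots+V_n^*)$. With $U_k=V_1+\dots+V_k$,
\begin{equation*}
\E f\Big(\sum_kV_k\Big)-\E f\Big(\sum_kV_k^*\Big)=\sum_k\E\big[f_k(U_{k-1}+V_k)-f_k(U_{k-1}+V_k^*)\big].
\end{equation*}
If the block of $V_k$ begins at time $t+J+1$, then $U_{k-1}$ is $\mathcal M_t$-measurable. Conditioning on $\mathcal M_t$ and using the definition (\ref{eq:tau}), we see that the $k^{th}$ term is at most $\tau_{J+1}/x$ times the length of the block. Therefore, by (\ref{eq:blocks}),
\begin{equation}\label{eq:swap}
\Pr\Big(\sum_kV_k>3x\Big)\le A+\Pr\Big(\sum_kV_k^*>2x\Big)\le2A+\Pr\Big(\sum_k(V_k^*\wedge x)>2x\Big),
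\end{equation}
where the second inequality uses $\sum_k\Pr(V_k^*>x)\le A$.

We finish with the exponential argument of \cite{fuk}. For $\theta>0$ and $v\le x$,
\begin{equation*}
e^{\theta v}\le1+\theta v+e^q\theta^2v^2+e^{\theta x}|v/x|^q .
\end{equation*}
This follows from Taylor's formula if $\theta v\le q$, and otherwise from the fact that $y^{-q}e^y$ increases on $[q,\infty)$. Since $\E[V_k^*\wedge x]\le0$, independence and (\ref{eq:blocks}) bound the last probability in (\ref{eq:swap}) by
\begin{equation*}
e^{-2\theta x}\prod_k\E e^{\theta(V_k^*\wedge x)}\le\exp\big(-2\theta x+e^q\theta^2B_T^2+Ae^{\theta x}\big).
\end{equation*}
Put $Q=e^{-q}x^2/B_T^2$ and choose $\theta x=Q\wedge\log(1/A)$. Then $e^q\theta^2B_T^2\le\theta x$ and $Ae^{\theta x}\le1$, so the bound is at most $e^{1-\theta x}\le eA+e^{1-Q}$. Summing over the four choices,
\begin{equation*}
\Pr\Big(\Big|\sum_{t=1}^T\xi_t\Big|>u\Big)\le19A+(1\wedge4e^{1-Q})\le19A+4e^{-Q/2},
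\end{equation*}
where the last step uses $1\wedge y\le\sqrt y$.
\end{proof}

It remains to prove the covariance bound used above. It applies in particular to a centered process of class $(q,a)$ with its own past, as one sees by taking $f(x)=x$ in (\ref{eq:tau}).

\begin{lemma}\label{lem:holder}
Let $(\xi_t)_{t\in\Z}$ be adapted to a filtration with conditional expectations $\E_t$. Suppose that $\|\xi_t\|_q\le c$ and $\|\E_t\xi_{t+h}\|_1\le ch^{-a}$ for all $t$ and all $h\ge1$, where $q>2$. Then, for $h\ge0$,
\begin{equation*}
|\E[\xi_t\xi_{t+h}]|\le\|\xi_t\E_t\xi_{t+h}\|_1\le c^2(h\vee1)^{-a(q-2)/(q-1)},
\end{equation*}
and the right-hand side is summable if $\kappa(q,a)>2$.
\end{lemma}
\begin{proof}
Put $W=\E_t\xi_{t+h}$, so that $\E[\xi_t\xi_{t+h}]=\E[\xi_tW]$ and $\|W\|_q\le c$. Two applications of H\"older's inequality give
\begin{equation*}
\|\xi_tW\|_1\le c\|W\|_{q/(q-1)}\le c\|W\|_1^{(q-2)/(q-1)}\|W\|_q^{1/(q-1)}.
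\end{equation*}
Summability follows from (\ref{eq:kappa}).
\end{proof}

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

The following examples explain the two conventions made explicit in Section~\ref{sec:inference}.

\paragraph{Example S.1: the constant in the penalty cannot be arbitrary.}
Let all $x_{t,j}$ and $u_t$ be independent $N(0,1)$, with $\beta=0$, $\be=0$, $\alpha=1$, $G=\{1\}$, and $p=T^2$. Then $\Xi_G=1$. The exponents $\kappa$ and $\mu$ may be taken as large as we wish, so that $\lambda_0=\sqrt{\log(2p)/T}$. Choose $\lambda_1=(C_0\vee2)\lambda_0$ but $\lambda=\lambda_0/4$. With probability tending to one, $\hat\gamma_1=0$, and so $\hat\sigma_1^2=1+o_P(1)$.

Let $\tilde\bu$ be the residual of the LASSO of $\bu$ on $\X_{-1}$ with penalty $\lambda$. It is independent of $\X_1$, so $\sqrt T\langle\X_1,\tilde\bu\rangle_T$ is conditionally $N(0,\|\tilde\bu\|_T^2)$, where $\|\tilde\bu\|_T\le\|\bu\|_T$. Thus $|\langle\X_1,\tilde\bu\rangle_T|<\lambda$ with probability tending to one. On these events, the first-order conditions give $\hat\beta_1=0$ and $B_1=\langle\X_1,\tilde\bu\rangle_T/\hat\sigma_1^2$.

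For $j\ge2$, write $\X_j=\pi_j\bu+\mathbf W_j$ with $\mathbf W_j$ orthogonal to $\bu$. Given $\bu$, the $\pi_j$ are i.i.d.\ $N(0,|\bu|_2^{-2})$ and are independent of the $\mathbf W_j$. With probability tending to one, at least $T$ of them exceed $\sqrt{\log T/T}$. Set $b_j=1/(T\pi_j)$ for the first $T$ such indices and $b_j=0$ otherwise. Then $\bu-\X b=-\sum_jb_j\mathbf W_j$, and the conditional mean of $\|\bu-\X b\|_T^2$ is at most $|b|_2^2\le1/\log T$. Also $|b|_1\le\sqrt{T/\log T}$. Hence
\begin{equation*}
\|\tilde\bu\|_T^2\le\|\bu-\X b\|_T^2+2\lambda|b|_1\le2^{-1/2}+o_P(1),
\end{equation*}
and $\sqrt T(\hat\beta_1+B_1)$ cannot converge to $N(0,1)$.

\paragraph{Example S.2: the coordinates need a common past.}
Let $p=2$, $G=\{1,2\}$, $\be=0$, and $u_t=1$. Cut $\Z$ into intervals of length $T$, call every second one active, and shift this pattern uniformly at random over its period. Given the pattern, draw $x_t\in\{-1,1\}^2$ independently across intervals. On an inactive interval, the law is uniform. On an active interval $I$, its density relative to the uniform law is
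\begin{equation*}
1+\frac12\left[\cos\Big(\theta\sum_{t\in I}x_{t,1}\Big)-(\cos\theta)^T\right]\sin\Big(\theta\sum_{t\in I}x_{t,2}\Big),\qquad\theta=T^{-1/2}.
\end{equation*}
The bracket is even with mean zero, and the sine is odd. Let $U,V\subset\Z$ be finite. Given the pattern, $\prod_{t\in U}x_{t,1}\prod_{t\in V}x_{t,2}$ therefore has mean zero unless every interval that meets $U\cup V$ is active and contains a positive even number of points of $U$ and an odd number of points of $V$. This cannot happen if exactly one of $U,V$ is empty. Nor can it happen if $V=U+k\ne\emptyset$. In that case, the leftmost such interval forces $|k|<T$, so the shift cannot move a point from one active interval to another, and the two counts agree.

It follows that $(x_{t,1})_t$, $(x_{t,2})_t$, and $(x_{t,1}x_{t+k,2})_t$, $k\in\Z$, are each sequences of independent uniform signs. The same is then true of the product of any one of them with a non-zero lag of itself. So $\Sigma=I_2$, and every scalar process in the mixing assumptions of BGS is constant or i.i.d. Relative to its own past, it has $\tau_k=0$ for all $k\ge1$.

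Expansion (\ref{eq:linear}) does not use Assumption~\ref{as:clt}, so the normalized estimation error equals $(\bar x_1,\bar x_2)+o_P(1)$, where $\bar x_j=T^{-1/2}\sum_{t=1}^Tx_{t,j}$. The sample meets at most one active interval, in $N$ points say, and $N/T$ is asymptotically uniform on $[0,1]$. Given the pattern, $x_{t,1}x_{t',1}x_{t'',2}$ has mean $-\frac12(\sin\theta)^3(\cos\theta)^{2T-3}$ if $t\neq t'$ and all three dates lie in one active interval, and mean zero otherwise. Hence
\begin{equation*}
\E[\bar x_1^2\bar x_2]=-\frac{(\sin\theta)^3(\cos\theta)^{2T-3}}{2T^{3/2}}\,\E[N^2(N-1)]\to-\frac1{8e}.
\end{equation*}
Since $\E\bar x_j^4\le3$, the variables $\bar x_1^2\bar x_2$ are uniformly integrable, and no centered Gaussian limit is possible.

\end{document}
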